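\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}

\title{\bfseries Simplifying the Analysis of Score Pruning\\
for Bayesian DAG Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers of Bayesian network structures can be accelerated by pruning
parent sets that contribute little to sums of local scores. We give a
simpler proof of the guarantee of Nikzad et al.\ for their pruning rule.
We read the pruning threshold of a set as $\epsilon$ times the probability
of an event. Different sets have disjoint events, and the guarantee follows
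for interval sums and intersection sums at once. We then bound the error in
the posterior without the earlier expansion over ordered node partitions.
The same argument also yields the exact worst-case error of the rule.
\end{abstract}

\section{INTRODUCTION}

The structure of a Bayesian network is a directed acyclic graph (DAG), and
data rarely single out one such graph. Bayesian methods therefore work with
a posterior distribution over DAGs, commonly by Markov chain Monte Carlo.
Many of the chains in use repeatedly sum local scores over the admissible
parent sets of a node
\citep{Friedman2003,Goudie2016,Grzegorczyk2008,Kuipers2017}. The fewer sets
are stored, the cheaper these sums become.

For score maximization, it is well known that a parent set can be dropped
when a proper subset scores at least as well \citep{Teyssier2005};
\citet{Liao2019} relaxed this rule to retain all near-optimal DAGs.
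\citet{Nikzad2026} found a rule suited to summation. Their main theorem
says that it preserves the relevant \emph{interval sums} up to a relative
error $\epsilon$. From this they derive the same bound for
\emph{intersection sums}, and from that a bound on the error in the
posterior. \citet{NikzadKoivisto2026} rely on these guarantees for new
sampling moves. We know of no proof other than the original one.

This paper gives a more direct route to all three guarantees. In
Section~\ref{se:sums}, we draw a parent set at random and enlarge it at
random. The quantity to which the rule compares a score turns out to be
\emph{a probability in this experiment}, and the main theorem reduces to
the fact that probabilities of disjoint events add up to at most one.
Intersection sums need no further argument. In Section~\ref{se:posterior},
we obtain the posterior bound by pruning one node at a time. Neither proof
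invokes an earlier result. In Section~\ref{se:comparison}, we compare the
proofs with the original ones and determine how far the guarantee can be
improved.

The tools we use are old. Adding elements independently with a small
probability is known as \emph{sprinkling} in random graph theory
\citep[e.g.,][]{Ajtai1982}. The last step of our first proof is the
standard bound on the probability of a misleading likelihood ratio
\citep[see][]{Royall2000}. The rule, its weights, and the statements of
Theorems~\ref{thm:sums} and~\ref{thm:posterior} are due to
\citet{Nikzad2026}.

\section{PRELIMINARIES}

We fix the notation for scores and their sums, and then state the pruning
rule.

\subsection{Scores and Score Sums}

Let $N=\{1,\ldots,n\}$ with $n\ge2$. For a DAG $A$ on $N$, let $A_i$ be the
parent set of node $i$. Each node $i$ has a nonnegative \emph{local score}
function $\pi_i$ on the subsets of $N\setminus\{i\}$. The posterior
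probability of $A$ is $\pi(A)/Z$, where $\pi(A)=\prod_i\pi_i(A_i)$ and $Z$,
assumed positive, is the sum of $\pi$ over all DAGs on $N$.

When only one node is involved, we work with an arbitrary function
$f:2^V\to\mathbb{R}_{\ge0}$, where $V$ has $K\ge1$ elements. For
$T,U\subseteq V$, the \emph{interval sum} and the \emph{intersection sum}
are
\[
  f[T,U]=\sum_{T\subseteq S\subseteq U}f(S)\,,\qquad
  f(T;U)=\sum_{S\subseteq U:\,S\cap T\neq\emptyset}f(S)\,.
\]

\subsection{Score Pruning}

The next two definitions are those of \citet{Nikzad2026}. In both,
$\epsilon\ge0$.

\begin{definition}[$\epsilon$-close]
A function $\tilde f:2^V\to\mathbb{R}_{\ge0}$ is \emph{$\epsilon$-close} to
$f$ if every interval sum with $|T|\le1$ satisfies
$(1-\epsilon)f[T,U]\le\tilde f[T,U]\le f[T,U]$.
\end{definition}

\begin{definition}[$\epsilon$-pruning]
For $j\in S\subseteq V$, put
\[
  \psi(j,S)=\sum_{R:\,j\in R\subseteq S}f(R)\,w(R,S)\,,\qquad
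  w(R,S)=(1+1/K)^{|R|-K}\,K^{|R|-|S|}\,.
\]
A nonempty set $S$ is \emph{pruned} if $f(S)<\epsilon\,\psi(j,S)$ for every
$j\in S$. All other sets are \emph{kept}.\footnote{The original definition
leaves it implicit that the empty set, for which the condition is vacuous,
is kept. This reading is forced: otherwise the guarantee would fail at
$T=U=\emptyset$ whenever $f(\emptyset)>0$ and $\epsilon<1$.}
The \emph{$\epsilon$-pruning} $\tilde f$ of $f$ vanishes on the pruned sets
and agrees with $f$ on the kept sets.
\end{definition}

\section{PRESERVING SCORE SUMS}\label{se:sums}

To \emph{sprinkle} a set $R\subseteq V$, add to it each missing element of
$V$ independently, at odds $1:K$. That is, an element stays out with
probability $(1+1/K)^{-1}$ and is added with $1/K$ times that probability.
Reaching a given $S\supseteq R$ means adding a specified $|S|-|R|$ of the
$K-|R|$ missing elements and no others. So \emph{sprinkling $R$ yields $S$
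with probability $w(R,S)$.}

\begin{theorem}\label{thm:sums}
If $\tilde f$ is the $\epsilon$-pruning of $f$, then $\tilde f$ is
$\epsilon$-close to $f$. The same two bounds hold for every intersection
sum.
\end{theorem}

\begin{proof}
Let $\cF$ be the family of sets over which the sum in question runs. We
must show that its pruned members carry at most a fraction $\epsilon$ of
its total score. A zero total is trivial, and scaling $f$ does not affect
which sets are pruned, so let the total be $1$. Draw $X$ from $\cF$
according to $f$, and sprinkle $X$ to get $Y$.

For a pruned $S\in\cF$, pick $j\in S\cap T$, or any $j\in S$ if $T$ is
empty. Every $R$ with $j\in R\subseteq S$ is then in $\cF$, so
$f(R)\,w(R,S)=\Pr(X=R,\,Y=S)$. Hence
\begin{equation}\label{eq:key}
  f(S)<\epsilon\,\psi(j,S)=\epsilon\,\Pr(j\in X,\;Y=S)\,.
\end{equation}
The events on the right are disjoint for distinct $S$, so the scores of the
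pruned members of $\cF$ add up to at most $\epsilon$.
\end{proof}

\begin{remark}
The original proof allows any nonnegative weights with
$\sum_{S\supseteq R}w(R,S)\le1$ for all $R$. So does this one: given $X$,
let $Y$ equal each $S\supseteq X$ with probability $w(X,S)$, and a dummy
value with the remaining probability.
\end{remark}

\section{PRESERVING THE POSTERIOR}\label{se:posterior}

We next prune the scores of all nodes. We need only the case $T=\emptyset$
of Theorem~\ref{thm:sums} and the observation behind parent set resampling
moves \citep{Goudie2016,Grzegorczyk2008}: when the rest of a DAG is fixed,
a node may take any set of its non-descendants as parents.

\begin{theorem}\label{thm:posterior}
Let $0<\epsilon<1$, and let $\tilde\pi_i$ be the $(\epsilon/n)$-pruning of
$\pi_i$ for each $i\in N$. Define $\tilde\pi$ and $\tilde Z$ from the
pruned scores in the same way as $\pi$ and $Z$. Then
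\begin{enumerate}
\item[(i)] $\tilde Z\ge(1-\epsilon/n)^nZ\ge(1-\epsilon)Z$;
\item[(ii)] the Kullback--Leibler divergence
$\mathrm{KL}(\tilde\pi/\tilde Z\,\|\,\pi/Z)$ does not exceed
$\epsilon/(1-\epsilon)$;
\item[(iii)] $\tilde\pi/\tilde Z$ is within $\epsilon$ of $\pi/Z$ in total
variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $\pi_i$ by $\tilde\pi_i$ for $i=1,\ldots,n$ in turn. In step $i$,
group the DAGs by the graph $H$ that remains when the arcs into $i$ are
deleted. Let $U\subseteq N\setminus\{i\}$ consist of the nodes not
reachable from $i$ in $H$. Giving $i$ the parent set $S$ leaves $H$ acyclic
exactly when $S\subseteq U$. The total score of the group is thus
$\pi_i[\emptyset,U]$ times a nonnegative factor that the step does not
touch. By Theorem~\ref{thm:sums}, each group, and hence the sum over all
DAGs, retains at least a fraction $1-\epsilon/n$ of its score in this step.
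Together with Bernoulli's inequality, this gives (i).

The pruned posterior is the exact one conditioned on all parent sets being
kept, an event of probability $q=\tilde Z/Z\ge1-\epsilon$. Conditioning
multiplies the probabilities inside the event by $1/q$ and erases those
outside it. So the divergence is
$\ln(1/q)\le1/q-1\le\epsilon/(1-\epsilon)$, and the total variation
distance is the erased mass, $1-q\le\epsilon$.
\end{proof}

\section{COMPARISON TO THE ORIGINAL ANALYSIS}\label{se:comparison}

We first list the steps that have been removed, and then give two further
consequences of \eqref{eq:key}.

\subsection{Proof Steps}

Table~\ref{table:steps} compares our proofs with those in Suppl.~A.3 and
A.4 of the arXiv version of \citet{Nikzad2026}.

\begin{table}[ht]
\caption{Ingredients of the two analyses}\label{table:steps}
\medskip\centering\small
\begin{tabular}{p{0.18\textwidth}p{0.44\textwidth}p{0.28\textwidth}}
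\toprule
Guarantee & Original analysis & This paper\\
\midrule
Interval sums &
Bound the loss by a double sum, exchange the two sums, and evaluate the
inner one by the binomial theorem &
Add \eqref{eq:key} over disjoint events\\
\addlinespace
Intersection sums &
A separate proposition that splits the sum into interval sums &
No additional step\\
\addlinespace
Posterior mass &
A cited expansion of $Z$ over ordered node partitions \citep{Kuipers2017},
combined with the bound for intersection sums &
Prune one node at a time, using only $T=\emptyset$\\
\bottomrule
\end{tabular}
\end{table}

The original proof for interval sums is already short, and it rests on the
same underlying fact as ours: the weights $w(R,\cdot)$ total at most one.
There this fact is verified by calculation and applied through a double
count. Here the weights are probabilities by construction, and no sum over
an interval has to be evaluated or rearranged. The larger saving is in the
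other two guarantees, where the splitting proposition and the partition
formula disappear altogether.

\subsection{Sharpness}

Sprinkling often adds nothing, and then $Y$ is kept whenever $X$ is. Taking
this into account turns \eqref{eq:key} into the best possible bound.

\begin{theorem}[Suppl.~\ref{se:sharp}]\label{thm:sharp}
Let $0<\epsilon<1$ and $c=(1+1/K)^{1-K}$. The supremum of the relative
error of $\epsilon$-pruning, over all $f$ and all nonzero sums covered by
Theorem~\ref{thm:sums}, equals $(1-c)\epsilon/(1-c\epsilon)$.
\end{theorem}

For large $K$ and small $\epsilon$, this is about
$(1-1/e)\epsilon\approx0.63\,\epsilon$. The proof of
Theorem~\ref{thm:sums} also uses no more about the family $\cF$ than is
necessary.

\begin{proposition}[Suppl.~\ref{se:families}]\label{prop:families}
Let $0<\epsilon<1$ and $\cF\subseteq2^V$. Then $\epsilon$-pruning retains
at least a fraction $1-\epsilon$ of the sum over $\cF$ for every $f$ if and
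only if each nonempty $S\in\cF$ has an element $j$ such that $\cF$ contains
all $R$ with $j\in R\subseteq S$.
\end{proposition}

\section{CONCLUDING REMARKS}

We have seen that a parent set is pruned only if it is at least
$1/\epsilon$ times as likely after sprinkling as before. Such sets cannot
hold more than a fraction $\epsilon$ of the score, and the known guarantees
for the rule follow. By Theorem~\ref{thm:sharp}, a finer worst-case
analysis of the same rule cannot justify much more pruning. It would be
interesting to try other ways of enlarging a set at random, such as
sprinkling with odds that depend on the candidate parent. Any such choice
satisfies Theorems~\ref{thm:sums} and~\ref{thm:posterior}; whether it
prunes more on real data is an empirical question.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{PROOFS OF THE SHARPNESS RESULTS}

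The two proofs below are not needed for Theorems~\ref{thm:sums}
and~\ref{thm:posterior}.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{se:sharp}

For the upper bound, remove the empty set from $\cF$ if it is there. If no
score remains, nothing was lost to pruning. Otherwise the removal can only
increase the relative error. After rescaling the total to $1$, the proof of
Theorem~\ref{thm:sums} applies to the reduced family, because $\psi$
involves only nonempty sets.

Let $\delta=\Pr(X\text{ is pruned})$ be the relative error. Given $X$,
which is now nonempty, we have $Y=X$ with probability
$(1+1/K)^{|X|-K}\ge c$. Thus $Y$ is kept with probability at least
$c(1-\delta)$. Adding \eqref{eq:key} over the pruned members of $\cF$ gives
\[
  \delta\le\epsilon\Pr(Y\text{ is pruned})
  \le\epsilon\big(1-c(1-\delta)\big)\,,
\]
that is, $\delta\le(1-c)\epsilon/(1-c\epsilon)$.

For the lower bound, we may assume $K\ge2$, since $c=1$ when $K=1$. Fix
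$t\in V$ and $0<\eta<\epsilon$, and consider the sum $f[\{t\},V]$. Put
$f(\{t\})=1$. For the sets $S\supsetneq\{t\}$, in order of increasing size,
define $f(S)$ by the equation
\begin{equation}\label{eq:extremal}
  f(S)=\eta\,\psi(t,S)\,.
\end{equation}
On the right, $f(S)$ has the coefficient $\eta\,w(S,S)<1$, and the other
terms are already defined and have a positive sum. So there is a unique
solution, and it is positive. Give each singleton $\{j\}$ with $j\neq t$ a
score $M$, and all remaining sets the score $0$.

If $M$ is large enough, every $S\supsetneq\{t\}$ is pruned. Indeed, the
condition holds for $j=t$ by \eqref{eq:extremal}, and for the other
$j\in S$ because $\psi(j,S)\ge M\,w(\{j\},S)$ while $f(S)$ does not depend
on $M$. The set $\{t\}$ is kept, as $\epsilon\,\psi(t,\{t\})=\epsilon c<1$.

Now rescale so that $f[\{t\},V]=1$, and define $X$, $Y$, and $\delta$ as
before. Since $X$ always contains $t$, we have $\psi(t,S)=\Pr(Y=S)$.
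Moreover, $Y=\{t\}$ exactly when $X=\{t\}$ and nothing is added. Adding
\eqref{eq:extremal} over all $S\supsetneq\{t\}$ therefore gives
\[
  \delta=\eta\Pr(Y\neq\{t\})=\eta\big(1-c(1-\delta)\big)\,.
\]
Hence $\delta=(1-c)\eta/(1-c\eta)$, which tends to the claimed value as
$\eta\to\epsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:families}}\label{se:families}

If the condition holds, the proof of Theorem~\ref{thm:sums} applies with
the element $j$ that the condition supplies.

Suppose it fails at a nonempty $S\in\cF$. For each $j\in S$, choose a set
$R_j\notin\cF$ with $j\in R_j\subseteq S$. Give $S$ the score $1$, each
$R_j$ a score $M$, and all other sets the score $0$. Then
$\psi(j,S)\ge M\,w(R_j,S)$ for every $j\in S$, so $S$ is pruned when $M$ is
large. The sum over $\cF$ drops from $1$ to $0$.\qed

\end{document}
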